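# Certifying Alpha Under a Variance Bound: The Price of Unrestricted Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy with no edge can imitate a profitable one by bearing rare crashes. We determine how this changes certification when the lifetime is deterministic, the minimal edge is known, and the noise is any martingale with a known bound on its conditional variance. The exact frontier is the limit of an explicit recursion, and it has a closed form up to one nat of lifetime information. When both error targets are at most $1/2$, it exceeds the Gaussian frontier by at most two nats, however small or unequal the targets are. When both are at most $0.3$, it exceeds that frontier by more than $0.46$ nat. With error targets met to arbitrary accuracy, residual capacity is strictly positive at the frontier itself, so the Gaussian inverse-logarithmic law is replaced by a jump.

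## 1. Introduction

A smooth track record has two explanations. The signal may have an edge, or it may be collecting a premium for a loss that has not yet occurred [7]. A long history separates the two, but a decaying signal supplies only a limited history. A validation budget must therefore allow for return distributions that the researcher cannot specify.

Bonacorsi [3] formulates certification before decay in a Gaussian experiment. False-deployment level $\alpha$ and power $1-\beta>\alpha$ are attainable exactly when the integrated squared Sharpe ratio $A$ reaches

$$A_*=(z_{1-\alpha}+z_{1-\beta})^2 .$$

The expected information time left at deployment, called Certified Alpha Capacity, is zero at $A_*$ and of order $1/\log(1/\varepsilon)$ at $A_*+\varepsilon$. We study both statements when the Gaussian likelihood is replaced by a conditional variance bound. Some restriction on the noise is necessary for any test of a mean [1].

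Robust estimation supplies the closest guarantees. Catoni's method [4] attains Gaussian error exponents under a variance bound and extends to martingales [15]. Van Parys and Zwart [14] identify the exact exponent, and [9, 12] treat an unknown variance. These results control exponents. Even for Gaussian noise, Chernoff bounds require

$$A_{\exp}=2\bigl(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\bigr)^2 ,$$

as in [3, Appendix C]. At fixed power, the excess over $A_*$ grows like $\sqrt{\log(1/\alpha)}$. Bounds that are accurate to a constant factor, as known for bounded increments [2, 13], also leave an excess of that order, because the factor multiplies $\beta$. Ramdas and Martinez-Taboada [11] attain the Gaussian quantile asymptotically at each fixed i.i.d. law, given a bound on a moment of order greater than two. Our problem requires both size and power uniformly over all martingale noises that satisfy the variance bound.

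Our main result is that the excess is bounded, and that it does not vanish (Theorem 3.3). The distribution-free frontier $A^{\rm df}$ satisfies

$$A_*+0.93<A^{\rm df}\le A_*+4\qquad\text{for all }\alpha,\beta\le0.3 .$$

The upper bound holds for all $\alpha,\beta\le1/2$ and has a finite-sample form. At level $0.05$ and power $0.90$, the frontier lies between $9.49$ and $11.74$, compared with $A_*=8.56$ and $A_{\exp}=21.10$. Theorem 3.2 characterizes the frontier for every contract and solves it for $A\le2$, where the least favorable laws are compensated Poisson processes. Theorem 3.4 shows that capacity is discontinuous at the frontier whenever $\alpha+\beta<1$.

The method inscribes parabolas in the set of attainable error pairs. Quadratic majorization is the classical dual of a moment problem, and the associated rational functions appear in Gilardoni's Pinsker-type inequalities [6]. Nishiyama [10] shows that, for one observation with given means and variances, binary laws minimize the power divergences of orders in $[-1,2]$. For power functions, the concavity condition of Appendix A selects the same range. Delyon's inequality [5] is an earlier instance of the third-order contact used there.

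## 2. Model

### 2.1. Observation classes and information time

Let cumulative returns satisfy $dY=\mu\,dr+d\widetilde M$ in calendar time $r$, where $\widetilde M$ is a martingale with $d\langle\widetilde M\rangle\le\sigma_r^2\,dr$. The null is $\mu\le0$ and the alternative is $\mu\ge\Delta_r>0$. The profiles $\Delta$ and $\sigma$ are known and deterministic. We observe the score $X=\int\Delta\sigma^{-2}dY$ on the clock $t=\int\Delta^2\sigma^{-2}dr$, which ends at $A$. As in [3], two units of this clock are one nat.

The following definitions contain that model. A *noise* is a càdlàg martingale $M$, on any filtered probability space, with

$$M_0=0,\qquad \mathbb E[(M_{t+h}-M_t)^2\mid\mathcal F_t]\le h .$$

An adapted càdlàg process $X$ with $X_0=0$ belongs to

- the null class $\mathcal P_0$ if $M_t-X_t$ is nondecreasing for some noise $M$;
- the alternative class $\mathcal P_1$ if $X_t-t-M_t$ is nondecreasing for some noise $M$.

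The discrete model has periods of information lengths $h_1,\dots,h_n$. Its adapted observations satisfy $X_i\le\xi_i$ under the null and $X_i\ge h_i+\xi_i$ under the alternative. Here the $\xi_i$ are martingale differences with conditional variances at most $h_i$. Increments of the continuous model satisfy these conditions.

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Also $z_q=\Phi^{-1}(q)$ and $\bar s=1-s$.

### 2.2. Feasibility and capacity

A rule consists of a stopping time $S\le A$ and a decision $\delta\in\{0,1\}$. Both are nonanticipating functions of the path and an independent randomizer. Its errors are

$$\sup_{\mathcal P_0}\mathbb P(\delta=1),\qquad \sup_{\mathcal P_1}\mathbb P(\delta=0).$$

The classes are not dominated, so we work with closures. A pair $(a,b)\in[0,\infty)^2$ is *feasible* if, for every $\eta>0$, some rule has errors at most $(a+\eta,b+\eta)$. Let $K(A)$ be the set of feasible pairs. For $\alpha,\beta\in(0,1)$ and $x>0$, put

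$$A^{\rm df}(\alpha,\beta)=\inf\{A:(\alpha,\beta)\in K(A)\},\qquad V(A,x)=\inf_{(a,b)\in K(A)}(a+xb).$$

Randomization makes $K(A)$ convex. By separation, $(a,b)\in K(A)$ exactly when $a+xb\ge V(A,x)$ for all $x>0$.

The distribution-free capacity is

$$c^{\rm df}_{\alpha,\beta}(A)=\lim_{\eta\downarrow0}\ \sup_{(S,\delta)}\ \inf_{\mathcal P_1}\mathbb E[(A-S)\delta],$$

where the supremum is over rules with errors at most $(\alpha+\eta,\beta+\eta)$. It is set to zero when the contract is infeasible.

## 3. Reliable certification without a likelihood

### 3.1. The value of one period

A *menu* is a nonempty subset of $[0,\infty)^2$. A *plan* observes finitely many periods and then selects, possibly at random, one of finitely many pairs $(a,b)$ in the menu. Its risks are $r_0=\sup_{\mathcal P_0}\mathbb Ea$ and $r_1=\sup_{\mathcal P_1}\mathbb Eb$. A test is a plan for the menu $\{(1,0),(0,1)\}$.

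For a given menu and schedule, the *value function* is $v(x)=\inf(r_0+xr_1)$. Separation again gives

$$a+xb\ge v(x)\ \ \forall x>0\iff\text{for every }\eta>0\text{ some plan has risks at most }(a+\eta,b+\eta).\tag{3.1}$$

For $w_0,w_1>0$, let $q_0(y)=a+w_0y^2$ and $q_1(y)=b+w_1(1-y)^2$. We call

$$p(x)=\min_y\{q_0(y)+xq_1(y)\}=a+bx+m(x),\qquad m(x)=\frac{w_0w_1x}{w_0+w_1x},$$

a *parabola*, after the curve $(q_0,q_1)$. The minimizer is $\pi(x)=w_1x/(w_0+w_1x)$, and $-x^2p''=2m\pi(1-\pi)$. Define

$$p^h(x)=a+bx+\frac{m}{1+h\pi(1-\pi)}\ \le\ p(x)+\frac{h}{1+h/4}\cdot\frac{x^2p''(x)}2 .\tag{3.2}$$

Affine functions count as parabolas, with $p^h=p$. Finally, set

$$\mathcal B_hv(x)=\inf\{p^h(x):p\text{ is a parabola and }p\ge v\text{ on }(0,\infty)\}.$$

This operator is monotone and commutes with adding constants.

**Lemma 3.1 (Exact recursion).** *Adding an initial period of length $h$ changes a value function $v$ into $\mathcal B_hv$.*

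*Proof.* If $\xi$ has mean zero and variance $h$, then

$$\min_{y_0,\theta}\ \mathbb E\bigl[q_0(y_0+\theta\xi)+xq_1(y_0+\theta h+\theta\xi)\bigr]=p^h(x).\tag{3.3}$$

Indeed, minimizing over $y_0$ leaves $a+bx+m\{(1-\theta h)^2+\theta^2h/(\pi(1-\pi))\}$. Its minimum is $p^h(x)$, attained at some $\theta>0$.

For the upper bound, take $p\ge v$. If $p$ is affine, ignore the new period. Otherwise use the minimizers in (3.3), and let $y$ be $y_0+\theta X_1$ clipped to $[0,1]$. On that interval $q_0$ increases and $q_1$ decreases, and clipping increases neither. Hence

$$q_0(y)\le q_0(y_0+\theta\xi_1)\ \text{ under the null},\qquad q_1(y)\le q_1(y_0+\theta h+\theta\xi_1)\ \text{ under the alternative}.$$

By (3.1), there is a continuation plan with risks at most $(q_0(y)+\eta,q_1(y)+\eta)$. By uniform continuity, finitely many plans, one for each cell of a partition of $[0,1]$, suffice. Conditioning on a cell preserves both classes. The new value is therefore at most $p^h(x)+(1+x)\eta$.

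For the lower bound, take a plan with risks $(r_0,r_1)$. Let $a(z),b(z)$ be the risks of its continuation after $X_1=z$. Define $F(m_1,m_2)$ as the supremum of $\sum_zP(z)a(z)$ over finitely supported laws with mean $m_1$ and second moment at most $m_2$. Attaching a nearly worst null continuation to each support point shows that $F(0,h)\le r_0$.

The function $F$ is bounded and concave, and it is nondecreasing in $m_2$. A supergradient at the interior point $(0,h)$ gives the usual moment dual [8]:

$$a(z)\le r_0+\lambda z+w(z^2-h),\qquad w\ge0 .$$

Similarly, $b(z)$ has a convex quadratic majorant whose expectation at $h+\xi$ is $r_1$. After adding arbitrarily small nonnegative quadratics, both majorants are strictly convex and have distinct vertices. An affine change of variable then puts them in the form $q_0,q_1$.

Their parabola satisfies $p(x)\ge\inf_z\{a(z)+xb(z)\}\ge v(x)$ for every $x$. By (3.3), $r_0+xr_1\ge\mathcal B_hv(x)$. ∎

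### 3.2. Exact distribution-free frontier

Define $U(0,x)=\min(1,x)$ and, for $t>0$,

$$U(t,x)=\begin{cases}\exp\{-(t-\log x)^2/(4t)\},&|\log x|\le t,\\ \min(1,x),&|\log x|>t.\end{cases}$$

**Theorem 3.2 (Exact frontier).**

*(i) For every $A\ge0$, as $h\to0$ and $nh\to A$,*

$$\sup_{x>0}\frac{|\mathcal B_h^nU(0,\cdot)(x)-V(A,x)|}{1+x}\longrightarrow0 .$$

*The function $V$ is continuous in $A$, and a contract is feasible exactly when $A\ge A^{\rm df}$.*

*(ii) For $A\le2$, $V(A,x)=U(A,x)$. The minimal feasible pairs are*

$$\alpha=(1-s)e^{-s^2A},\qquad \beta=s\,e^{-(1-s)^2A},\qquad 0\le s\le1.\tag{3.4}$$

*Proof.* (i) By Lemma 3.1, $V_n=\mathcal B_h^nU(0,\cdot)$ is the value function for tests on $n$ periods. A nonnegative parabola has $a,b\ge0$, so $p^h\ge p/(1+h/4)$. Since $V_n\le1$,

$$0\le V_n-V_{n+1}\le h/4.\tag{3.5}$$

Sampling the continuous model gives $V(A,\cdot)\le V_{\lfloor A/h\rfloor}$.

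Conversely, put $\theta=1/(1+h/4)$ and let $Q$ be an independent Poisson process of rate $1/(\theta h)$. From discrete observations form

$$\widetilde X_t=\frac t2+\theta\sum_{i\le Q_t}\Bigl(X_i-\frac h2\Bigr).$$

For the analysis, extend the data by Gaussian periods under the same hypothesis. The martingales $\theta\sum_{i\le Q_t}(\xi_i\mp h/2)\pm t/2$ have predictable variation rate at most $\theta(1+h/4)=1$. Thus discrete nulls and alternatives are mapped into $\mathcal P_0$ and $\mathcal P_1$.

With $n'=\lceil A/h+h^{-2/3}\rceil$, we have $\mathbb P(Q_A>n')\to0$. Applying a continuous rule to $\widetilde X$ therefore gives

$$V_{n'}(x)\le V(A,x)+(1+x)\,o(1).$$

Together with (3.5), this proves the limit and shows that $V$ is $1/4$-Lipschitz in $A$. The last assertion follows from monotonicity and continuity.

(ii) For $s\in[0,1]$, consider

$$X_t=st-Q^0_t/s,\qquad X_t=st+Q^1_t/\bar s,\tag{3.6}$$

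where $Q^0,Q^1$ are Poisson with rates $s^2,\bar s^2$. A term of rate zero is omitted. The first process is a null and the second is an alternative. They follow the same straight line throughout $[0,A]$ with probabilities $e^{-s^2A}$ and $e^{-\bar s^2A}$. Hence

$$V(A,x)\ge\max_s\min\{e^{-s^2A},\,xe^{-\bar s^2A}\}=U(A,x).$$

For the reverse inequality use the parabolas

$$p_{t,s}(x)=\bigl(\bar se^{s^2t}+se^{\bar s^2t}/x\bigr)^{-1},\qquad p_{t,0}=1,\quad p_{t,1}=x.$$

They satisfy

$$\partial_s(1/p_{t,s})=(1-2ts\bar s)\bigl(e^{\bar s^2t}/x-e^{s^2t}\bigr).\tag{3.7}$$

For $t\le2$ the first factor is nonnegative, so $\min_sp_{t,s}=U(t,\cdot)$. We claim that

$$\mathcal B_hU(t,\cdot)\le U(t+h',\cdot)\qquad\text{for }t\le2,\quad 0\le h'\le h(1-h).\tag{3.8}$$

Only $x=e^{(t+h')(1-2s)}$ with $0<s<1$ needs attention. Put $a'=\bar se^{-s^2h'}$ and $b'=se^{-\bar s^2h'}$. Then

$$\frac{U(t+h',x)}{p^h_{t,s}(x)}=a'+b'+\frac{h\,a'b'}{a'+b'}\ \ge\ 1-s\bar s\,h'+s\bar s\,he^{-h'}\ \ge\ 1 .$$

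Iterating (3.8) and letting $h\to0$ gives $V(A,\cdot)\le U(A,\cdot)$. The tangent lines of $U(A,\cdot)$ have the coefficients (3.4). ∎

For $A\le2$, power can thus exceed size by at most $1-e^{-A/4}$. For small $A$ this is linear in $A$, whereas the Gaussian advantage is of order $\sqrt A$.

### 3.3. The information cost of unrestricted tails

**Theorem 3.3 (Two-nat bound).**

*(i) If $\alpha,\beta\le1/2$, then $A_*\le A^{\rm df}\le A_*+4$.*

*(ii) In the discrete model, suppose that $\alpha,\beta\le1/2$, that every $h_i\le1/25$, and that*

$$\sum_ih_i(1-h_i)\ge A_*+4 .$$

*Then one test has size at most $\alpha$ under every null and power at least $1-\beta$ under every alternative.*

*(iii) If $\alpha+\beta<1$ and $A_*\ge1.07$, then $A^{\rm df}>A_*+0.93$. This includes all $\alpha,\beta\le0.3$.*

Part (ii) involves no limit and no error tolerance. Its restriction on $h_i$ says that the declared Sharpe ratio per period is at most $0.2$. Appendix A proves (ii) and the upper bound in (i). The lower bound in (i) holds because the Gaussian pair belongs to the classes.

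*Proof of (iii).* Let $L_u$ be the Gaussian likelihood ratio at information time $u$, and put

$$G(u,x)=\mathbb E_0\min(1,xL_u).$$

This is the Gaussian value function. With $\ell=\log x$,

$$k(u,x):=-x^2G_{xx}=\sqrt{\frac{x}{2\pi u}}\;e^{-u/8-\ell^2/(2u)}.\tag{3.9}$$

Define $u_0=1.061\ldots$ by $2\bar\Phi(\sqrt{u_0}/2)=e^{-1/2}$. We show that $F=G(u_0,\cdot)-U(2,\cdot)$ is nonpositive.

Since $F(x)=xF(1/x)$, it suffices to consider $x\le1$. The function $F$ is continuously differentiable, and $F$ and $F'$ vanish at both $0$ and $1$. For $\ell<-2$, $F$ is concave. For $-2<\ell<0$, we have $-x^2U_{xx}=U\,(8-\ell^2)/16$, so $\log(U_{xx}/G_{xx})$ is a concave function of $\ell^2$.

It follows that $\{F''>0\}$ is an interval. To its left and right, concavity and the endpoint conditions give $F\le0$. Inside it, convexity gives the same conclusion.

Now let $A\ge2$. Use the Gaussian pair until time $A-2$. Continue with (3.6), choosing the $s$ that is optimal for the weight $xL_{A-2}$. This gives

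$$V(A,x)\ge\mathbb E_0U(2,xL_{A-2})\ge\mathbb E_0G(u_0,xL_{A-2})=G(A-2+u_0,x).$$

Feasibility at $A\ge2$ therefore requires $A-2+u_0\ge A_*$, by the Neyman–Pearson lemma. Since $A_*>u_0$, this also excludes $A=2$, and hence every smaller lifetime. ∎

The restriction on power in (i) cannot simply be removed. Taking $s=1$ in (3.6) gives $A^{\rm df}\ge\log((1-\beta)/\alpha)$. At power $\sqrt\alpha$ this is $\frac12\log(1/\alpha)$, while $A_*\sim(\sqrt2-1)^2\log(1/\alpha)$.

### 3.4. Capacity at the frontier

At the Gaussian frontier, a reliable rule must wait until the opportunity has ended. With tolerance $\eta$ in both errors, the argument of [3, Appendix E] bounds its value by $O(1/\log(1/\eta))$. At the distribution-free frontier, the value stays bounded away from zero as $\eta\to0$.

**Theorem 3.4 (Discontinuous capacity).** *Let $\alpha+\beta<1$. Then $0<A^{\rm df}<\infty$, and for every $A\ge A^{\rm df}$,*

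$$c^{\rm df}_{\alpha,\beta}(A)\ge\frac{(1-\beta)^4}{60}\,\min\{A,\tfrac14\}^2 .$$

*In particular, capacity jumps from zero to a positive value at $A^{\rm df}$.*

Appendix B gives the proof. The constant is not optimized. Under the least favorable alternative in (3.6), an upward jump rules out the paired null and permits early deployment. The theorem supplies a single rule that deploys early with positive probability under every alternative, including those without jumps.

## 4. Survival frontiers and competitive entry

### 4.1. Required half-life

For exponential decay with initial Sharpe ratio $\mathsf S$ and half-life $h_{1/2}$, the information lifetime is $A=\mathsf S^2h_{1/2}/(2\log2)$. For $\alpha,\beta\le1/2$, unrestricted tails therefore add at most $8\log2/\mathsf S^2$ to the required half-life. Under a Bonferroni allocation, this allowance is independent of the number of candidates.

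The table gives half-lives in years for annualized $\mathsf S=2$, familywise level $0.05$ and power $0.90$.

| Candidates | Gaussian | Necessary, Theorem 3.3(iii) | Sufficient, Theorem 3.3(i) | Chernoff bound |
|---:|---:|---:|---:|---:|
| 1 | 2.97 | 3.29 | 4.36 | 7.31 |
| 100 | 7.24 | 7.56 | 8.64 | 12.66 |
| 1000 | 9.27 | 9.59 | 10.66 | 15.08 |

### 4.2. Entry reaches the frontier at a positive cost

In the market of [3, Section 8], research intensity $e$ determines a continuous, strictly decreasing lifetime $\mathcal A(e)$. With distribution-free certification, aggregate profit is

$$\tfrac12v_{\rm KL}\,c^{\rm df}_{\alpha,\beta}(\mathcal A(e))-\psi e,$$

where $v_{\rm KL}>0$ is value per nat and $\psi>0$ is research cost.

**Corollary 4.1.** *Suppose that $\alpha+\beta<1$ and that $\mathcal A(e_*)=A^{\rm df}$ for some $e_*>0$. For all sufficiently small $\psi>0$, profit is strictly positive on $[0,e_*]$ and strictly negative beyond $e_*$.*

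*Proof.* Capacity is nondecreasing in $A$ and vanishes below $A^{\rm df}$. Take $\psi<v_{\rm KL}c^{\rm df}_{\alpha,\beta}(A^{\rm df})/(2e_*)$. This threshold is positive by Theorem 3.4. ∎

Entry then stops exactly at the frontier, with rents remaining. In the Gaussian market, the frontier is approached only as research cost vanishes.

## 5. Discussion

For contracts with both errors at most one half, a Gaussian validation budget needs only a fixed additional allowance. The allowance covers skewness, crashes and dependence in the noise, provided the noise is a martingale and the variance bound holds. It must be used with the test constructed here. The theorem does not validate the ordinary $z$-test.

The variance bound has to include losses that have not appeared in the sample. The lifetime and the minimal edge are also treated as known. For $A>2$, Theorem 3.2 gives a convergent recursion, and we have no closed form. We do not determine the best constants in Theorem 3.3 or the size of the jump in Theorem 3.4.

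## 6. Conclusion

Under a conditional variance bound, the Gaussian certification frontier is accurate to two nats whenever both error targets are at most one half. The local behavior of capacity does not carry over. Positive value remains at the shortest lifetime that permits distribution-free certification.

## Appendix A. The two-nat upper bound

We construct an explicit upper bound for the recursion. It equals $U$ for the last two units of information time and is a corrected Gaussian value function before that. The numerical inputs are standard normal table values.

### A.1. A corrected Gaussian value function

Fix

$$\kappa=\tfrac{17}5,\qquad u_1=4.84,\qquad s_*=\tfrac12+\sqrt{\tfrac14+\tfrac1\kappa}=1.23764\ldots,$$

so that $s_*(s_*-1)=1/\kappa$. With $G$ and $k$ as in (3.9), define

$$W=G+\kappa k,\qquad W^-=\min(1,x,W),\qquad R=-x^2W_{xx}.$$

In this appendix,

$$s=\frac12-\frac{\log x}u,\qquad y_0=s\sqrt u,\qquad y_1=\bar s\sqrt u,\qquad D=x\partial_x .$$

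Then $G=\bar\Phi(y_0)+x\bar\Phi(y_1)$ and $k=\varphi(y_0)/\sqrt u=x\varphi(y_1)/\sqrt u$. Moreover, $Ds=-1/u$ and $Dk=sk$. The functions $G,k,W,R$ all solve $\partial_uf=\frac12(D^2-D)f$. The symmetry $W(u,x)=xW(u,1/x)$ exchanges $s$ and $\bar s$, and the same transformation preserves parabolas.

The tangent line to $W(u,\cdot)$ has intercept and slope

$$a=\bar\Phi(y_0)+\frac{\kappa y_1}u\varphi(y_0),\qquad b=\bar\Phi(y_1)+\frac{\kappa y_0}u\varphi(y_1).\tag{A.1}$$

Further differentiation gives

$$R=\frac{\kappa kN}u,\qquad N=1+u\Bigl(\frac1\kappa+s\bar s\Bigr)=1+u(s_*-s)(s+s_*-1),$$

$$\rho:=D\log R=s+\frac{2s-1}N,\qquad D\rho=-\frac1u-\frac2{uN}-\frac{(2s-1)^2}{N^2}.\tag{A.2}$$

For $u\ge u_1$, put

$$\Omega_u=\{x:|\log x|\le(s_*-\tfrac12)u-2.25\}.$$

Its left endpoint corresponds to $s=s_*-2.25/u$.

### A.2. Three inequalities

**Lemma A.1.** *Let $u\ge u_1$.*

*(a) If $|\log x|\ge(s_*-\frac12)u-2.29$, then $W(u,x)\ge\min(1,x)$.*

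*(b) On $\Omega_u$, we have $R>0$ and $-1<\rho<2$, and $g=(-W_{xx})^{-1/3}$ is concave in $x$.*

*(c) At the left endpoint of $\Omega_u$, $2(1+\rho)a\ge3R$.*

*Proof.* By symmetry take $s\ge1/2$. Write $I(s)=\int_0^\infty e^{-sr-r^2/(2u)}dr$, so that $\bar\Phi(y_0)=kI(s)$.

(a) We have $x-W=k(J-\kappa)$, where

$$J=I(s-1)-I(s)=\int_0^\infty(e^r-1)e^{-sr-r^2/(2u)}dr .$$

This function is decreasing in $s$ and jointly convex in $(s,1/u)$. It is therefore enough to check $J\le\kappa$ at the two ends of the segment $s=s_*-2.29/u$, $0\le1/u\le1/u_1$.

At $1/u=0$, $J=1/(s_*(s_*-1))=\kappa$. At $u=u_1$ we have $y_0>1.68$, so

$$J\le2.2\left(\frac{\Phi(0.52)}{\varphi(0.52)}-\frac{\bar\Phi(1.68)}{\varphi(1.68)}\right)<2.2\,(2.005-0.477)<\kappa .$$

(b) On $\Omega_u$ we have $u(s_*-s)\ge2.25$, and hence

$$N\ge1.53+2.25s.\tag{A.3}$$

For $s\le0.77$, also $N\ge1+u_1(1/\kappa+0.77\cdot0.23)$. Thus $N>3.25$ throughout, which gives $R>0$ and $1/2\le\rho<1.7$.

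Since $D\log g=(2-\rho)/3$, concavity of $g$ is equivalent to $-3D\rho\le2+\rho-\rho^2$. With $\omega=s(s-1)$, this reads

$$\omega+\frac{3+6/N}u+(1+4\omega)\Bigl(\frac1N+\frac4{N^2}\Bigr)\le2.\tag{A.4}$$

If $s\le1$, use $\omega\le0$, $N>3.25$ and $u\ge4.84$. The left side is then below $1.7$. If $s\ge1$, use $\omega\le0.295$, $1/N\le0.265$ and $1/u\le(s_*-1)/2.25\le0.106$. The left side is then below $1.98$.

(c) Put $\nu=\int_0^\infty re^{-sr-r^2/(2u)}dr$ and $\lambda=1+\nu/\kappa$. Integration by parts gives $sI(s)=1-\nu/u$, so $sa=\kappa k(N-\lambda)/u$. The assertion becomes

$$2\Bigl(1+s+\frac{2s-1}N\Bigr)\Bigl(1-\frac\lambda N\Bigr)\ge3s.\tag{A.5}$$

The function $\nu$ is convex along the segment $s=s_*-2.25/u$, $0\le1/u\le1/u_1$. At $1/u=0$, $\nu=s_*^{-2}<0.653$. At $u=u_1$, we have $s=0.7727\ldots$ and $y_0>1.7$, so

$$\nu\le4.84\bigl(1-1.7\,\bar\Phi(1.7)/\varphi(1.7)\bigr)<0.942 .$$

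These two values imply $\lambda\le1.42-0.18s$ on the whole segment.

The left side of (A.5) decreases in $\lambda$. It increases in $N$, because $\lambda\ge1$ and $0\le2s-1<1+s$. We may therefore substitute $\lambda=1.42-0.18s$ and $N=1.53+2.25s$. After multiplication by $N^2$, the difference between the two sides is

$$0.1166+s\,(-3.1753+7.9308s-4.2525s^2).$$

The quadratic is concave and is positive at $0.77$ and $1.24$. It is therefore positive on the segment. ∎

### A.3. Propagation of the bound

**Lemma A.2.** *If $u\ge u_1$, $h\le1/25$ and $0\le h'\le h(1-h)$, then*

$$\mathcal B_hW^-(u,\cdot)\le W^-(u+h',\cdot).$$

*Proof.* Non-affine parabolas are exactly the functions $p$ for which $(-p'')^{-1/3}$ is affine with positive intercept and slope. By Lemma A.1(b), $D\log g\in(0,1)$ on $\Omega_u$, so every tangent line of $g$ there has this form.

Thus each $x\in\Omega_u$ has a parabola $p_x$ that agrees with $W$ through the third derivative at $x$. For this parabola $\pi(x)=(2-\rho)/3$, and

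$$p_x(0+)=a-\frac R{2(1-\pi)}=a-\frac{3R}{2(1+\rho)} .$$

Extend $W$ beyond $\Omega_u$ by the parabolas of the two endpoints, and call the result $\widetilde W$. To the left of $\Omega_u$, the function $\widetilde W(x)-x$ is concave. It is nonnegative at zero by Lemma A.1(c), and at the endpoint by Lemma A.1(a). Hence $\widetilde W\ge x$ there. By symmetry, $\widetilde W\ge1$ to the right. Consequently $\widetilde W\ge W^-$ everywhere.

The function $(-\widetilde W'')^{-1/3}$ is $g$ continued by tangent lines. It is concave, so it lies below each of its tangents. It follows that $p_x-\widetilde W$ is convex with a double zero at $x$. Hence

$$p_x\ge W^-(u,\cdot)\quad\text{on }(0,\infty),\qquad x\in\Omega_u .$$

If $W^-(u+h',x)=\min(1,x)$, the lemma holds at $x$ by using an affine majorant. Otherwise Lemma A.1(a) and $(s_*-\frac12)h'<0.04$ show that $x\in\Omega_u$. By (3.2),

$$\mathcal B_hW^-(u,\cdot)(x)\le W(u,x)-\frac{h}{1+h/4}\cdot\frac{R(u,x)}2 .$$

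The intervals $\Omega_u$ increase with $u$. On them, (A.2) gives $\partial_uR=\frac12R(\rho^2-\rho+D\rho)\le R$. Since $\partial_uW=-R/2$,

$$W(u+h',x)\ge W(u,x)-(e^{h'}-1)\frac{R(u,x)}2 .$$

Finally,

$$e^{h'}-1\le\frac{h'}{1-h'/2}\le\frac{h(1-h)}{1-h/2}\le\frac h{1+h/4}.\qquad∎$$

### A.4. Completion of the proof of Theorem 3.3

We first join the two bounds by showing that

$$U(2,\cdot)\le W^-(u_1,\cdot).\tag{A.6}$$

For $|\log x|>2$, this follows from Lemma A.1(a). For $|\log x|\le2$, convexity of $I$ gives $W/k=I(s)+I(\bar s)+\kappa\ge2I(\frac12)+\kappa$. By (3.9) and $u_1>4$,

$$W(u_1,x)\ge W(u_1,1)\sqrt x\,e^{-(\log x)^2/8}.$$

On this range $U(2,x)=e^{-1/2}\sqrt x\,e^{-(\log x)^2/8}$. Thus (A.6) follows from

$$W(u_1,1)=2\bar\Phi(1.1)+\tfrac{17}{11}\varphi(1.1)>0.6079>e^{-1/2}.$$

Now apply Lemma 3.1 from the last period to the first, crediting period $i$ with at most $h_i(1-h_i)$. Use (3.8) until the credit reaches $2$. At most $0.04$ is discarded in the period where this happens. Then use (A.6) and Lemma A.2. Since

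$$u_1+(A_*+4-2.04)=A_*+2\kappa,$$

the value function of the whole schedule is at most $W^-(u,\cdot)$ with $u=A_*+2\kappa$.

It remains to recover the prescribed errors. We have $(\sqrt u-\kappa/\sqrt u)^2=A_*+\kappa^2/u>A_*$. Choose $\zeta_0>z_{1-\alpha}\ge0$ and $\zeta_1>z_{1-\beta}\ge0$ with sum $\sqrt u-\kappa/\sqrt u$. The equations

$$y_0-\frac\kappa uy_1=\zeta_0,\qquad y_1-\frac\kappa uy_0=\zeta_1$$

have a positive solution with $y_0+y_1=\sqrt u$. At the corresponding $x$, (A.1) and convexity of $\bar\Phi$ on $[0,\infty)$ give

$$0<a\le\bar\Phi(\zeta_0)<\alpha,\qquad 0<b\le\bar\Phi(\zeta_1)<\beta .$$

The function $W$ is concave on the interval where $1-s_*\le s\le s_*$, so this tangent line dominates $W$ there. Outside that interval it dominates $\min(1,x)$, by Lemma A.1(a) at the endpoints and $a,b>0$. Statement (3.1) now supplies a test with errors at most $(\alpha,\beta)$. This proves (ii).

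In continuous time, a sufficiently fine grid reaches any $u\in[u_1,A-2+u_1)$. Hence $A^{\rm df}\le A_*+3.96$, which proves (i). ∎

The last step works for any $u\ge u_1$ with $\sqrt u-\kappa/\sqrt u>\sqrt{A_*}$. At $(\alpha,\beta)=(0.05,0.10)$, taking $u=14.58$ gives $A^{\rm df}\le11.74$.

## Appendix B. Positive capacity at the frontier

This appendix proves Theorem 3.4. The frontier is positive because $A^{\rm df}\ge A_*>0$. It is finite by Theorem 3.3(i), applied to a stricter contract if necessary.

### B.1. Short lifetimes

**Lemma B.1.** *Let $0<\tau\le1/4$ and $(a,b)\in K(\tau)$. For every $\eta>0$, there is a rule on $[0,\tau]$ with errors at most $(a+\eta,b+\eta)$ whose value under every alternative is at least $\tau^2(1-b)_+^4/60-\eta$.*

*Proof.* Write $b(t,s)=se^{-\bar s^2t}$. By Theorem 3.2(ii), it suffices to treat a minimal pair

$$(a_0,b_0)=\bigl(\bar s_0e^{-s_0^2\tau},\,b(\tau,s_0)\bigr).$$

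If $s_0=0$, deploy immediately. If $s_0=1$, never deploy. Assume that $0<s_0<1$.

*A restricted family of parabolas.* Let $s(t)$ solve $\dot s=2ts\bar s^2$ on $[0,\tau]$, with $s(\tau)=s_0$. Define

$$v(t,x)=\min\bigl\{p_{t,s}(x):s\in\{0\}\cup[s(t),1]\bigr\}.$$

Suppose that $v(t,x)<\min(1,x)$, and let $s\in[s(t),1)$ be a minimizer. For this parabola $\pi=\bar se^{s^2t}p_{t,s}(x)$. Put $d=\pi-\bar s$. Equation (3.7) becomes

$$\partial_s\log p_{t,s}=\frac{(1-2ts\bar s)\,d}{s\bar s}.$$

Hence $d\ge0$, with $d=0$ unless $s=s(t)$. Since $p_{t,s}(x)\le1$ and $t\le1/4$,

$$0\le d\le\bar s(e^{s^2t}-1)\le1.2\,ts^2\bar s.\tag{B.1}$$

Vary $t$ with $s$ held fixed if $s>s(t)$, and along $s(\cdot)$ otherwise. In both cases the parabola belongs to the defining family at smaller values of $t$. Differentiation gives

$$-\frac d{dt}\log p_{t,s}(x)=\pi(1-\pi)+d^2-\dot s\,\frac{1-2ts\bar s}{s\bar s}\,d\ \le\ \pi(1-\pi).$$

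In the first case this uses $d=0$. In the second it uses (B.1) and $\dot s(1-2ts\bar s)/(s\bar s)\ge1.75\,t\bar s$.

Along these curves, the logarithms of both coefficients of $1/p_{t,s}$ have uniformly bounded first and second derivatives. Also $p^h=p/(1+h\pi(1-\pi))$ for these parabolas. Taylor's formula therefore gives

$$\mathcal B_hv(t-h,\cdot)\le v(t,\cdot)+Ch^2,\tag{B.2}$$

with $C$ independent of $t$ and $x$. Where $v=\min(1,x)$, this inequality is immediate.

*An interim menu.* Put

$$\gamma=\bar s_0^2\tau,\qquad t_1=\gamma/8,\qquad b_1=b(t_1,s(t_1))\,(1-t_1/3)^2 .$$

Consider the menu

$$\mathcal M=\{(1,0)\}\cup\{(a,b)\in K(t_1):b\ge b_1\}.$$

Its value function is at most $v(t_1,\cdot)$. To see this, note first that it contains $(1,0)$ and $(0,1)$. At any other minimizer, $p_{t_1,s}(x)=q_0(\pi)+xq_1(\pi)$. The pair $(q_0(\pi),q_1(\pi))$ lies in $K(t_1)$, because $p_{t_1,s}\ge V(t_1,\cdot)$. By (B.1) and monotonicity of $b(t_1,\cdot)$,

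$$q_1(\pi)=b(t_1,s)(1-d/s)^2\ge b_1 .$$

We also have $a_0+xb_0\ge p_{\tau,s_0}(x)\ge v(\tau,x)$ for all $x$. Iterate (B.2) on a fine grid and apply Lemma 3.1 and (3.1). This gives a plan for $\mathcal M$ that uses information time $\tau-t_1$ and has risks at most $(a_0+\eta,b_0+\eta)$.

If the plan selects $(1,0)$, deploy at once. Otherwise use the remaining time for a rule whose errors exceed the selected pair by at most $\eta$. The combined errors are at most $(a_0+2\eta,b_0+2\eta)$.

Every selection other than $(1,0)$ has $b\ge b_1$. By Markov's inequality, early deployment has probability at least $1-(b_0+\eta)/b_1$ under every alternative.

*The resulting value.* Along $s(\cdot)$,

$$\frac d{dt}\log b(t,s(t))=-\bar s^2\{1-2t(1+2ts\bar s)\}\le-\tfrac7{16}\bar s_0^2 .$$

Therefore

$$\log(b_1/b_0)\ge\tfrac7{16}\cdot\tfrac78\,\gamma-t_1\ge\gamma/4,\qquad 1-b_0/b_1\ge\gamma/5 .$$

As $\eta\to0$, the guaranteed value is at least $t_1\gamma/5=\bar s_0^4\tau^2/40$ in the limit. Since $1-b_0\le\frac{17}{16}\bar s_0$, the lemma follows. ∎

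### B.2. Arbitrary lifetimes

Let $(\alpha,\beta)\in K(A)$. For $A\le1/4$, Lemma B.1 proves the theorem. Otherwise put $\tau=1/4$, $h=\tau/n$ and $n'=\lfloor(A-\tau)/h\rfloor$. Sampling gives $V(\tau,\cdot)\le\mathcal B_h^nU(0,\cdot)$. By Theorem 3.2(i), for large $n$ and all $x>0$,

$$\mathcal B_h^{n'}V(\tau,\cdot)(x)\le\mathcal B_h^{n'+n}U(0,\cdot)(x)\le(\alpha+\eta)+x(\beta+\eta).$$

Hence some plan on the first $n'$ periods, with menu $K(\tau)$, has risks at most $(\alpha+2\eta,\beta+2\eta)$.

Follow each of its finitely many selections $(a,b)$ with the rule of Lemma B.1. Conditioning on the selection preserves both classes, so the combined errors are at most $(\alpha+3\eta,\beta+3\eta)$. Under every alternative, Jensen's inequality bounds the value below by

$$\frac{\tau^2}{60}\,\mathbb E(1-b)_+^4-\eta\ \ge\ \frac{\tau^2}{60}(1-\beta-2\eta)_+^4-\eta .$$

Letting $\eta\downarrow0$ proves Theorem 3.4. ∎
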